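# LOWER BOUNDS FOR TRUNCATED OPTIMAL KRYLOV SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated versions of GCR and GCRO keep a selected subspace of the Krylov space in the hope of converging nearly as fast as full GMRES. We show that no selection can guarantee this, even in exact arithmetic and for matrices with positive definite Hermitian part. If $A-A^H$ has rank $k$, then $k+1$ kept vectors suffice to reproduce GMRES. We construct complex matrices of this kind for which every way of keeping $k$ vectors, even with complete knowledge of the system, falls behind GMRES at some tolerance by an arbitrarily prescribed delay and residual factor. Hence $\Omega(\log n)$ vectors are necessary to stay within a constant factor of the GMRES iteration count at all tolerances on systems of order $n$. These matrices are very ill conditioned. For deterministic rules that use only past information we give a second example, with an explicit condition bound. For fixed memory and a fixed, sufficiently small tolerance, every such rule needs $\Omega(\kappa)$ iterations on some system for which GMRES needs at most $k+2$. Here $\kappa$ bounds the ratio of $\|A\|$ to the smallest eigenvalue of the Hermitian part. Restarted GMRES(2) attains this order.

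**Key words.** GMRES, GCR, GCROT, truncation, short recurrences, lower bounds

**AMS subject classifications.** Primary, 65F10; Secondary, 65Y20

## 1. Introduction.

Consider the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n}, \tag{1.1}$$

with initial guess zero. We assume throughout that $A$ is *definite*, that is, $H_A=(A+A^H)/2$ is positive definite. Norms are Euclidean and arithmetic is exact. Let $K^j(A,b)=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$. After $j$ iterations, full GCR [7] and full GMRES [16] have the same residual $\hat r_j$, the shortest vector in $b+AK^j(A,b)$.

To save memory, one may orthogonalize each new direction against only a subspace $\mathcal C_j$ of $AK^j(A,b)$. With $P_{\mathcal C}$ the orthogonal projector onto $\mathcal C$, an iteration then reads

$$w_j=(I-P_{\mathcal C_j})Ar_j,\qquad \alpha_j=\frac{(Ar_j)^Hr_j}{\|w_j\|^2},\qquad r_{j+1}=r_j-\alpha_jw_j, \tag{1.2}$$

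$$\mathcal C_{j+1}\subseteq \mathcal C_j+\operatorname{span}\{w_j\}. \tag{1.3}$$

De Sturler [4] allowed arbitrary subspaces in the truncation. He expressed the error caused by discarding a subspace through the singular values of a small matrix, and he based the method GCROT on this analysis; see also [6]. In his experiments a few tens of vectors give convergence close to that of full GMRES. This leaves two questions. First, can a good enough choice of the subspaces always stay close to the GMRES convergence curve? Second, how much is lost because the choice must be made before the later directions are known?

Theorem 2.4 answers the first question in the negative. Prescribe a factor $M$ and iteration numbers $k+1=N_0<N_1<\dots<N_{k+2}$, at least two apart. We construct one complex definite system, with $A-A^H$ of rank $k$ and arbitrarily small norm, on which every iteration (1.2)–(1.3) with $\dim\mathcal C_{k+1}\le k$ satisfies

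$$\|r_{N_{i+1}-1}\|>M\|\hat r_{N_i}\|$$

for some $i$. So discarding one direction, once, does the damage, whichever direction it is. On the same system $k+1$ vectors reproduce GMRES exactly. The matrix is very ill conditioned, and the residual levels involved are very small.

Theorem 4.2 concerns the second question and has explicit constants. It shows that a deterministic rule using only past information can need a number of iterations proportional to $\|A\|/\lambda_{\min}(H_A)$ to reach a fixed small tolerance that GMRES reaches within $k+2$ iterations.

The closest earlier results concern exact optimality. Faber and Manteuffel [9] characterized the matrices that admit optimal short recurrences; see also [13]. Barth and Manteuffel [1] and Beckermann and Reichel [2] showed that a few auxiliary vectors suffice when $A-A^H$ has low rank; see also [8]. The memory needed to execute a given linear-span method exactly is the largest rank of certain off-diagonal blocks of its coefficient matrix [18, Theorem 2.5]. Our first proof also ends with a rank count. However, these results leave open whether less memory suffices when a delay and a larger residual are accepted.

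Convergence curves can be prescribed for full GMRES [10] and for restarted GMRES [17, 5], but these constructions treat one fixed method. The complexity bounds in [3] apply to full GMRES as well, so they do not measure the loss from truncation. For nonquadratic convex minimization, Kuruzov, Dorofeev, and Gasnikov [11] obtain lower bounds for memories fixed in advance by making each new gradient orthogonal to the memory. Our second example uses such orthogonality too, together with the resisting oracle idea of Nemirovsky and Yudin [14].

Section 2 defines the class of methods and states the main theorem. Section 3 proves it. Section 4 treats rules that use only past information, and section 5 contains our conclusions.

## 2. Truncation and the number of vectors to keep.

We first make precise which methods are covered.

DEFINITION 2.1. *A* run *for $(A,b)$ is a sequence $(r_j,\mathcal C_j)$ that starts from $r_0=b$, $\mathcal C_0=\{0\}$ and satisfies* (1.2)–(1.3). *If a residual vanishes, all later residuals are taken to be zero. The run has* memory $k$ *if $\dim\mathcal C_j\le k$ for all $j$.*

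Nothing is assumed about how the subspaces are found. By induction $r_j\perp\mathcal C_j$. Hence $w_j^Hr_j=(Ar_j)^Hr_j$, and definiteness gives $w_j\ne0$ and $\alpha_j\neq0$ as long as $r_j\ne0$. The residual $r_{j+1}$ is the shortest vector in $r_j+\mathcal C_j+\operatorname{span}\{Ar_j\}$. Moreover, $\mathcal C_j\subseteq AK^j(A,b)$, and until termination

$$r_j=p_j(A)b,\qquad p_j(0)=1,\qquad \deg p_j=j, \tag{2.1}$$

with leading coefficient $\prod_{l<j}(-\alpha_l)$.

Restarted GMRES and truncated GCR generate runs. So does GCRO with any truncation. Indeed, a GCRO cycle with outer space $\mathcal C$ applies GMRES to $(I-P_{\mathcal C})A$ on $\mathcal C^\perp$. This operator is definite, so GMRES and GCR agree on it. The cycle is therefore (1.2), with $\mathcal C_j$ spanned by $\mathcal C$ and the earlier $w$'s of the cycle. In particular, GCROT [4] and GCRO-DR [15], started without an outer space, are runs with memory $k_{\max}+m-1$ if they use at most $k_{\max}$ outer vectors and $m$ inner iterations. Methods that append the kept vectors only after the Arnoldi iteration are in general not covered.

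Let $P_j$ be the orthogonal projector onto $AK^j(A,b)$, with $P_0=P_{-1}=0$.

LEMMA 2.2. *Let subspaces $\mathcal C_j\subseteq AK^j(A,b)$ satisfy $P_jA\hat r_j\in\mathcal C_j$ and $\mathcal C_{j+1}\subseteq\mathcal C_j+\operatorname{range}(P_{j+1}-P_j)$. Then they define a run with $r_j=\hat r_j$ for all $j$.*

*Proof.* Suppose $r_j=\hat r_j\neq0$. Then $w_j=(I-P_j)A\hat r_j$, and this nonzero vector spans $\operatorname{range}(P_{j+1}-P_j)$. So (1.3) holds, and $r_{j+1}\perp AK^{j+1}(A,b)$, which means $r_{j+1}=\hat r_{j+1}$. $\square$

The next theorem restates the structure used in [1, 2] in terms of truncation.

THEOREM 2.3. *If $A$ is definite and $\operatorname{rank}(A-A^H)=k$, then for every $b$ some run with memory $k+1$ has $r_j=\hat r_j$ for all $j$.*

*Proof.* Take $\mathcal C_j=\operatorname{range}(P_j-P_{j-1})+P_j\operatorname{range}(A-A^H)$. For $c\in AK^{j-1}(A,b)$ we have $c^HA^H\hat r_j=(Ac)^H\hat r_j=0$. Hence $P_jA^H\hat r_j\in\operatorname{range}(P_j-P_{j-1})$, and so $P_jA\hat r_j\in\mathcal C_j$. Lemma 2.2 applies. $\square$

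With one vector fewer, even approximate optimality fails.

THEOREM 2.4. *Let $k\ge0$, $M\ge1$, and $0<\delta<1$. Let $k+1=N_0<N_1<\dots<N_{k+2}=n$ be integers with $N_{i+1}\ge N_i+2$. There exist $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$ with*

$$\lambda_{\min}(H_A)\ge1-\delta,\qquad \|A-A^H\|\le\delta,\qquad \operatorname{rank}(A-A^H)=k, \tag{2.2}$$

*such that every run with $\dim\mathcal C_{k+1}\le k$ satisfies*

$$\|r_{N_{i+1}-1}\|>M\|\hat r_{N_i}\|\quad\text{for some } i\in\{1,\dots,k+1\}. \tag{2.3}$$

The system does not depend on the run, and the dimensions of the later subspaces are unrestricted. The proof is given in section 3.

COROLLARY 2.5. *Let $L\ge1$ be an integer, $M\ge1$, and $n\ge(k+3)(L+1)^{k+1}$. There is a definite system of order $n$ on which every run with memory $k$ has $\|r_{LN}\|>M\|\hat r_N\|$ for some $N$.*

*Proof.* Take $N_i=(k+3)(L+1)^{i-1}$ for $1\le i\le k+1$, and $N_{k+2}=n$. Then $LN_i\le N_{i+1}-1$ for these $i$, and residual norms do not increase. $\square$

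Thus, for fixed $L$, a guarantee $\|r_{LN}\|\le M\|\hat r_N\|$ for all $N$ and all definite systems of order $n$ requires memory at least $(1-o(1))\log n/\log(L+1)$. This holds even if $M$ is an arbitrary function of $n$. For fixed memory $k$, the delay factor $L$ must grow at least like $n^{1/(k+1)}$.

## 3. The delay caused by one truncation.

We take a small system on which every truncation causes a large loss within a few iterations. Then we append positive definite blocks that stretch these iterations over the prescribed intervals. The main task is to show that no run can use the additional iterations to recover what it discarded.

We call $b\in\mathbb C^\nu$ *cyclic* for $B$ if $K^\nu(B,b)=\mathbb C^\nu$. Convergence of subspaces means convergence of their orthogonal projectors. Vectors are padded with zeros when a block is appended.

**The effect of appending one block.**

DEFINITION 3.1. *Let $B$ be definite of order $\nu$, let $b$ be cyclic for $B$, and let $0\le D<\nu$ and $m\ge1$. Let $F=\operatorname{tridiag}(1,3,1)$ have order $m$, so that its eigenvalues lie in $(1,5)$. For $t\ge1$ set*

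$$A_t=\begin{bmatrix}B&0\\0&t^4F\end{bmatrix},\qquad b_t=\begin{bmatrix}b\\ t^{-4D-1}F^{-D-1}e_1\end{bmatrix}.$$

*We write $v=(v',v'')$ for the two parts of a vector. For a run we write $g_j=(r_j-r_{j+1})/\|r_j-r_{j+1}\|$.*

LEMMA 3.2. (a) *For large $t$, the vector $b_t$ is cyclic for $A_t$. As $t\to\infty$,*

$$A_tK^j(A_t,b_t)\to BK^j(B,b)\qquad(j\le D),$$

$$A_tK^{D+m+l}(A_t,b_t)\to BK^{D+l}(B,b)\oplus\mathbb C^m\qquad(0\le l\le\nu-D).$$

(b) *Take any sequence $t\to\infty$ and a run for each $(A_t,b_t)$. Along a subsequence the following hold.*

1. *The pairs $(r_j,\mathcal C_j)$, $j\le D$, converge to the pairs $(\bar r_j,\bar{\mathcal C}_j)$ of a run for $(B,b)$.*
2. *$r_{D+l}\to\bar r_D$ for $0\le l\le m$.*
3. *For $1\le l\le m$, the vector $g_{D+l-1}''$ converges to a vector in $\operatorname{span}\{e_1,\dots,e_l\}$ whose $l$th entry has modulus at least $10^{1-l}$.*

*Proof.* (a) For large $t$ the two blocks have disjoint spectra, and each part of $b_t$ is cyclic for its block. So $b_t$ is cyclic. The first limit follows from $A_t^ib_t\to B^ib$ for $i\le D$.

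In the second limit both sides have the same dimension, so it suffices to approximate a spanning set of the right side. Let $\chi(z)=\det(I-zF^{-1})$. If $p(0)=0$ and $\deg p\le D+l$, then

$$p(A_t)\chi(t^{-4}A_t)b_t=\big(p(B)\chi(t^{-4}B)b,\,0\big)\to(p(B)b,0).$$

Furthermore, $t^{1-4i}A_t^{D+i}b_t\to(0,F^{i-1}e_1)$ for $1\le i\le m$.

(b) By compactness we may assume that $r_j\to\bar r_j$ and $\mathcal C_j\to\bar{\mathcal C}_j$ for all $j\le D+m$. Let $v=p(A_t)b_t$ with $\deg p\le D$, and let $\pi$ be the coefficient of $z^D$ in $p$. Since $b,\dots,B^Db$ are independent, all coefficients of $p$ are $O(\|v'\|)$. Therefore

$$tFv''=\pi e_1+O(t^{-4}\|v'\|),\qquad \|v''\|=O(\|v'\|/t). \tag{3.1}$$

So $\bar r_j$ and $\bar{\mathcal C}_j$ lie in $\mathbb C^\nu$ for $j\le D$, and $A_tr_j\to B\bar r_j$ for $j<D$. The vector $\bar r_j\in b+BK^j(B,b)$ is nonzero, since $j<\nu$, and it is orthogonal to $\bar{\mathcal C}_j$. By definiteness the limit of $w_j$ is nonzero for $j<D$. Hence (1.2)–(1.3) pass to the limit, which proves item 1.

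We now show by induction on $l=0,\dots,m-1$ that, for $j=D+l$,

$$\begin{gathered}
\bar r_j=\bar r_D,\qquad \bar{\mathcal C}_j\subseteq\mathbb C^\nu\oplus\operatorname{span}\{e_1,\dots,e_l\},\\
tFr_j''\to f_l\in\operatorname{span}\{e_1,\dots,e_{l+1}\},\qquad |e_{l+1}^Hf_l|\ge10^{-l}\|f_l\|>0.
\end{gathered} \tag{3.2}$$

For $l=0$ this follows from (3.1), because by (2.1) the residual polynomial of $\bar r_D$ has degree exactly $D$.

Assume (3.2). Then

$$t^{-3}A_tr_j\to(0,f_l),\qquad t^{-2}(A_tr_j)^Hr_j\to f_l^HF^{-1}f_l\ge\|f_l\|^2/5 .$$

So $t^{-3}w_j\to w=(I-P_{\bar{\mathcal C}_j})(0,f_l)$. By the inclusion in (3.2), $w''$ lies in $\operatorname{span}\{e_1,\dots,e_{l+1}\}$ and has the same $(l+1)$st entry as $f_l$. In particular $0<\|w\|\le\|f_l\|$. It follows that

$$t^4\alpha_j\to a=\frac{f_l^HF^{-1}f_l}{\|w\|^2}\ge\frac15,\qquad t(r_j-r_{j+1})\to aw .$$

Thus $\bar r_{j+1}=\bar r_D$ and $g_j\to w/\|w\|$, which gives items 2 and 3 for the index $l+1$. We also obtain $\bar{\mathcal C}_{j+1}\subseteq\bar{\mathcal C}_j+\operatorname{span}\{w\}$ and $f_{l+1}=f_l-aFw''$. If $l+1<m$, then $f_{l+1}\in\operatorname{span}\{e_1,\dots,e_{l+2}\}$ and

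$$e_{l+2}^Hf_{l+1}=-a\,e_{l+1}^Hf_l,\qquad \|f_{l+1}\|\le(1+5a)\|f_l\|\le10a\|f_l\|.$$

This proves (3.2) for $l+1$. $\square$

The appended block is thus negligible for $D$ iterations, and then it holds up every run for $m$ iterations. It will be essential that the constants in item 3 do not depend on $B$.

**The effect of appending several blocks.** The next lemma converts any run for the stretched system into a rank condition on the small one. We write $\hat r_j^B$ for the GMRES residuals of $(B,b)$.

LEMMA 3.3. *Let $q\ge1$, and let $0\le N_0<\dots<N_{q+1}$ be integers at least two apart. There is a constant $\Gamma$, depending only on these integers, with the following property.*

*Let $B$ be definite of order $\nu>N_0+q$, let $b$ be cyclic for $B$, and let $\varepsilon>0$. Then there are a real symmetric matrix $\Omega$ of order $N_{q+1}-N_0-q-1$, with $\lambda_{\min}(\Omega)\ge1$, and a real vector $f$, such that the system with matrix $A=B\oplus\Omega$ and right-hand side $(b,f)$ satisfies*

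$$\|\hat r_{N_i}\|\le\|\hat r^B_{N_0+i}\|+\varepsilon\qquad(0\le i\le q). \tag{3.3}$$

*Moreover, for every run for this system there are $u_0,\dots,u_q\in\mathbb C^\nu$ such that $u_0$ is within $\varepsilon$ of the $N_0$th residual of a run for $(B,b)$, and*

$$\operatorname{dist}\big(u_i,\;b+BK^{N_0+i}(B,b)\big)\le\varepsilon,\qquad \|u_i\|\le\Gamma\|r_{N_{i+1}-1}\|+\varepsilon, \tag{3.4}$$

$$\dim\operatorname{span}\{u_0,\dots,u_q,Bu_0,\dots,Bu_{q-1}\}\le\dim\mathcal C_{N_0}+q+1. \tag{3.5}$$

*Proof.* Let system $0$ be $(B,b)$. For $i=1,\dots,q+1$, obtain system $i$ from system $i-1$ by Definition 3.1, with

$$D=N_{i-1},\qquad m=m_i=N_i-N_{i-1}-1,\qquad t=t_i .$$

For $i\le q$, system $i$ has order $N_i+(\nu-N_0-i)>N_i$. Its right-hand side is cyclic if $t_i$ is large. So Lemma 3.2 applies each time.

We first study system $q$, and denote its matrix and right-hand side by $A$ and $\tilde b$. We call a quantity $o(1)$ if the supremum of its norm over all runs becomes zero on taking upper limits as $t_q\to\infty$, then $t_{q-1}\to\infty$, and so on down to $t_1$. Finitely many such quantities can be made as small as we like by choosing first $t_1$ large, then $t_2$, and so on.

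Let $\mathcal S_i$ be the direct sum of $BK^{N_0+i}(B,b)$ and the coordinate spaces of the first $i$ appended blocks. Apply the first limit of Lemma 3.2(a) to blocks $q,\dots,i+1$. Then apply the second to blocks $i,\dots,1$, with $l=1,\dots,i$. This gives

$$P_{AK^{N_i}(A,\tilde b)}=P_{\mathcal S_i}+o(1),\qquad \tilde b=b+o(1).$$

So (3.3) holds with $o(1)$ in place of $\varepsilon$. Since residuals are bounded by $\|\tilde b\|$, we also have

$$\operatorname{dist}(r_{N_i},b+\mathcal S_i)=o(1),\qquad \operatorname{dist}(g_j,\mathcal S_i)=o(1)\quad(j<N_i). \tag{3.6}$$

By item 1 of Lemma 3.2(b), an upper bound for a continuous function of $r_0,\dots,r_{N_i}$ over the runs for system $i$ carries over to system $q$ in the limits $t_q,\dots,t_{i+1}\to\infty$. This includes continuous functions of the $g_j$ with $j<N_i$, because consecutive residuals of the limiting runs differ. For $i=0$ it shows that $r_{N_0}$ is within $o(1)$ of the $N_0$th residual of a run for $(B,b)$.

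Let $\mu=m_1+\dots+m_q$. Let $G$ be the matrix whose $\mu$ columns are, in order,

$$g_j,\qquad N_{i-1}\le j\le N_i-2,\quad i=1,\dots,q .$$

From now on $v''$ denotes the last $\mu$ entries of $v$. Let $R$ consist of the last $\mu$ rows of $G$. Its entries have modulus at most one. By item 3 of Lemma 3.2(b) and by (3.6), its entries below the diagonal are $o(1)$, and its diagonal entries have modulus at least $10^{1-\mu}-o(1)$. Hence, for large parameters, $R$ is invertible, $R^{-1}$ is upper triangular up to $o(1)$, and $\|R^{-1}\|$ is bounded in terms of $\mu$ alone. Therefore

$$\Phi v=v-GR^{-1}v''$$

is a projector onto $\mathbb C^\nu$ with kernel $\operatorname{range}(G)$, and $\|\Phi\|\le\Gamma$ with $\Gamma$ depending only on $\mu$.

Set $u_i=\Phi r_{N_i}$. By (3.6), all entries of $r_{N_i}''$ after the first $m_1+\dots+m_i$ are $o(1)$. The same then holds for $R^{-1}r_{N_i}''$. Using (3.6) again, we get $u_0=r_{N_0}+o(1)$ and $\operatorname{dist}(u_i,b+\mathcal S_i)=o(1)$. As $u_i\in\mathbb C^\nu$, its distance to $b+BK^{N_0+i}(B,b)$ is $o(1)$ too. Since $\Phi G=0$,

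$$\Phi r_j=u_i\qquad(N_i\le j<N_{i+1},\ i<q). \tag{3.7}$$

Thus $\|u_i\|\le\Gamma\|r_{N_{i+1}-1}\|$ for $i<q$, and $\|u_q\|\le\Gamma\|r_{N_q}\|$.

To prove (3.5), let

$$\mathcal V=\operatorname{span}\{r_j:N_0\le j<N_q\},\qquad \mathcal Y=\mathcal C_{N_0}+\mathcal V+\operatorname{span}\{r_{N_q}\}.$$

For $N_0\le j<N_q$ we have $w_j=(r_j-r_{j+1})/\alpha_j\in\mathcal Y$. Then (1.3) gives $\mathcal C_j\subseteq\mathcal Y$, and (1.2) gives $Ar_j\in\mathcal Y$. So $A\mathcal V\subseteq\mathcal Y$. The columns of $G$ lie in $\mathcal V$, and hence so does $u_i$ for $i<q$. Consequently

$$Bu_i=Au_i=\Phi Au_i\in\Phi\mathcal Y\qquad(i<q).$$

By (3.7), $\Phi\mathcal Y=\Phi\mathcal C_{N_0}+\operatorname{span}\{u_0,\dots,u_q\}$. This proves (3.5).

Finally, fix $t_1,\dots,t_q$ so that all the errors above are below $\varepsilon/2$, and append the last block. For large $t_{q+1}$, Lemma 3.2(a) preserves (3.3). By items 1 and 2 of Lemma 3.2(b), for large $t_{q+1}$ every run for system $q+1$ has a companion run $(\bar r_j,\bar{\mathcal C}_j)$ for system $q$ with $\dim\bar{\mathcal C}_{N_0}=\dim\mathcal C_{N_0}$ and

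$$\|r_j-\bar r_{\min(j,N_q)}\|\le\varepsilon/\Gamma\qquad(j<N_{q+1}).$$

Otherwise a sequence of exceptions would contradict that lemma. The vectors $u_i$ of the companion run have all the required properties. $\square$

**A system for which no direction may be discarded.** We now number the coordinates of $\mathbb C^{2k+3}$ from $0$ to $2k+2$, and write $\mathrm i=\sqrt{-1}$.

DEFINITION 3.4. *For $0<h<1$, let $h_j=h^{k+1-j}$ for $1\le j\le k+1$, and $h_j=h$ for $k+2\le j\le2k+2$. With $l'=l+k+2$, set*

$$J=\sum_{j=1}^{2k+2}h_j\,(e_je_{j-1}^H+e_{j-1}e_j^H),\qquad X=\sum_{l=0}^{k-1}(e_le_l^H+2e_le_{l'}^H+e_{l'}e_{l'}^H),$$

$$E=J+\mathrm iX,\qquad B=I-hE,\qquad b=e_0,\qquad \gamma_j=\prod_{l=1}^j(hh_l).$$

The matrix $B$ is unreduced upper Hessenberg, so $K^j(B,b)=\operatorname{span}\{e_0,\dots,e_{j-1}\}$ and $b$ is cyclic. Furthermore,

$$B-B^H=-2\mathrm ih\sum_{l=0}^{k-1}(e_l+e_{l'})(e_l+e_{l'})^H \tag{3.8}$$

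has rank $k$ and norm at most $4h$. As $h\to0$ we have $B\to I$ and $E\to E_0$, where

$$E_0e_k=e_{k+1},\quad E_0e_{k+1}=e_k,\quad E_0e_l=\mathrm ie_l,\quad E_0e_{l'}=\mathrm ie_{l'}+2\mathrm ie_l\quad(l<k). \tag{3.9}$$

LEMMA 3.5. *Let $h\to0$ and $j\le2k+2$.*

(a) *$\|\hat r_j^B\|\le(1+o(1))\gamma_j$.*

(b) *If $v\in b+BK^j(B,b)$ and $v=O(\gamma_j)$, then every limit point of $v/\gamma_j$ lies in $e_j+\operatorname{span}\{e_0,\dots,e_{j-1}\}$.*

(c) *$r_{k+1}/\gamma_{k+1}\to e_{k+1}$, uniformly over all runs for $(B,b)$.*

*Proof.* Let $B_j$ be the leading submatrix of $B$ of order $j$, and let $\chi_j(z)=\det(I-zB_j^{-1})$. The Hessenberg structure and the Cayley–Hamilton theorem give

$$\chi_j(B)b=\frac{\gamma_j}{\det B_j}\,e_j=(1+o(1))\gamma_je_j .$$

This vector lies in $b+BK^j(B,b)$, which proves (a).

In (b) we have $v=\chi_j(B)b+By$, with $y\in\operatorname{span}\{e_0,\dots,e_{j-1}\}$ and $y=O(\gamma_j)$. Since $By=y+o(\gamma_j)$, the claim follows.

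For (c) we use $\|r_{j+1}\|\le\|r_j-aBr_j\|$, which holds for every scalar $a$. If $j<k$, then $r_j\in\operatorname{span}\{e_0,\dots,e_j\}$ and so $Xr_j=r_j$. The choice $a=1/(1-\mathrm ih)$ gives

$$\|r_{j+1}\|\le h\|Jr_j\|\le(1+o(1))hh_{j+1}\|r_j\|,$$

because $h_l=o(h_{j+1})$ for $l\le j$. Hence $\|r_k\|\le(1+o(1))\gamma_k$, and (b) forces $r_k/\gamma_k\to e_k$. Now $a=1$ and (3.9) give $\|r_{k+1}\|\le h\|Er_k\|=(1+o(1))\gamma_{k+1}$. Applying (b) once more proves (c). $\square$

*Proof of Theorem* 2.4. For small $h$, apply Lemma 3.3 to the system of Definition 3.4, with $q=k+1$ and $\varepsilon=h\gamma_{2k+2}$. The resulting matrix $A=B\oplus\Omega$ has order $(2k+3)+n-(k+1)-(k+2)=n$. By (3.8) and $B\to I$, it satisfies (2.2) for small $h$.

Suppose that, for a sequence $h\to0$, there are runs with $\dim\mathcal C_{k+1}\le k$ that violate (2.3). The constant $\Gamma$ does not depend on $h$. So (3.3), (3.4), and Lemma 3.5(a) give $u_i=O(\gamma_{k+1+i})$ for $1\le i\le k+1$. Note that $\varepsilon=o(\gamma_j)$ for all $j\le 2k+2$. By Lemma 3.5(b) and (c), along a subsequence $u_i/\gamma_{k+1+i}\to v_i$, where

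$$v_0=e_{k+1},\qquad v_i\in e_{k+1+i}+\operatorname{span}\{e_0,\dots,e_{k+i}\}\quad(1\le i\le k+1).$$

The span in (3.5) is unchanged if we replace $B$ by $E$ and rescale the vectors. Rank cannot increase in a limit. Therefore

$$\mathcal W=\operatorname{span}\{v_0,\dots,v_{k+1},E_0v_0,\dots,E_0v_k\}$$

has dimension at most $2k+2$.

On the other hand, $\mathcal W$ contains $v_0=e_{k+1}$ and $E_0v_0=e_k$. For $1\le i\le k$, (3.9) shows that

$$(E_0-\mathrm iI)v_i\in2\mathrm i\,e_{i-1}+\operatorname{span}\{e_0,\dots,e_{i-2},e_k,e_{k+1}\}.$$

So $\mathcal W$ contains $e_0,\dots,e_{k-1}$. The vectors $v_1,\dots,v_{k+1}$ then supply $e_{k+2},\dots,e_{2k+2}$. Hence $\dim\mathcal W=2k+3$, a contradiction. The theorem therefore holds for every sufficiently small $h$. $\square$

Complex entries serve only to make the rank in (2.2) equal to $k$. If we replace $\mathrm iX$ by $\sum_{l<k}e_le_{l'}^H$, the same proof works, with $a=1$ in Lemma 3.5(c) and $E_0$ in place of $E_0-\mathrm iI$. This gives a real system with $\operatorname{rank}(A-A^H)=2k$. In particular, Corollary 2.5 holds for real systems.

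## 4. Selecting the subspace from past information.

A practical method cannot inspect the whole system before it truncates. For such methods a much milder matrix already causes a long delay. We measure conditioning by

$$\kappa(A)=\|A\|/\lambda_{\min}(H_A),$$

which is an upper bound for $\|A\|\|A^{-1}\|$.

DEFINITION 4.1. *A* causal rule *with memory $k$ chooses each subspace $\mathcal C_j$ in* (1.3), *of dimension at most $k$, as a deterministic function of $b,Ar_0,\dots,Ar_{j-1}$.*

The rule may consult the entire history, including discarded vectors, at no cost. Selection by the singular values of [4] or by harmonic Ritz vectors is causal. So are the refinements suggested in [4, section 5], namely adapting the parameters during the iteration and weighting by residual components.

THEOREM 4.2. *Let a causal rule with memory $k$, a number $0<\varepsilon\le1$, and an integer $T\ge k+1$ be given. There is a definite system of order $n=T+k+2$ with $\kappa(A)\le600\,T/\varepsilon^2$ such that*

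$$\|\hat r_{k+2}\|\le\varepsilon\|b\|,\qquad\text{whereas the rule gives}\qquad \|r_n\|\ge\frac{\|b\|}{7\sqrt{k+1}} .$$

*On this system some run with memory $2$ reproduces all GMRES residuals.*

*Proof.* Let $p=k+1$ and $\gamma=\varepsilon\sqrt{p/T}\le1$. We number coordinates from $1$ and set

$$b=e_1+\dots+e_p+\sqrt p\,e_{p+1}+\gamma(e_{p+2}+\dots+e_n).$$

Then $2p\le\|b\|^2\le3p$. Let $g\in\operatorname{span}\{e_1,\dots,e_p\}$ be a unit vector, to be chosen later. Define the acute angle $\varphi$ by $\sin\varphi=1/(4\sqrt p)$, and put

$$z=\tfrac14(\sin\varphi\;e_{p+1}-\cos\varphi\;g),$$

$$c_l=e_l\ \ (l\le p),\qquad c_{p+1}=\sqrt p\,e_{p+1}-z,\qquad c_l=\gamma e_l\ \ (l\ge p+2).$$

Then $c_{p+1}=\sqrt p\cos\varphi\,(\cos\varphi\;e_{p+1}+\sin\varphi\;g)$. So $c_{p+1}\perp z$ and $\|c_{p+1}\|^2=p-\frac1{16}$. Let

$$\rho_j=b-\sum_{l\le j}c_l=z+\sum_{l>j}c_l,\qquad d_l=\begin{cases}3+(p+1-l)/p,& l\le p+1,\\ 1+(n-l)/T,& p+2\le l\le n.\end{cases}$$

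The vectors $c_1,\dots,c_j$ span the first $j$ coordinates, and $\rho_{n-1}=z+\gamma e_n$. Hence $\rho_0,\dots,\rho_{n-1}$ form a basis. We define $A$ by

$$A\rho_{l-1}=d_l\,c_l/\|c_l\|^2\qquad(1\le l\le n). \tag{4.1}$$

*Definiteness.* Write $u=\sum_l\xi_l\rho_{l-1}$ and $S_l=\xi_1+\dots+\xi_l$. Then

$$u=S_nz+\sum_lS_lc_l,\qquad Au=\sum_ld_l\xi_lc_l/\|c_l\|^2. \tag{4.2}$$

Let $\tilde g=\frac14\cos\varphi\;g$. This is the part of both $c_{p+1}$ and $-z$ in the first $p$ coordinates. From (4.2),

$$u^HAu=\sum_ld_l\bar S_l\xi_l+(\bar S_{p+1}-\bar S_n)\,\tilde g^H\sum_{l\le p}d_l\xi_le_l+\frac{3\xi_{p+1}}{p-\frac1{16}}\Big(\sum_{l\le p}S_le_l\Big)^H\tilde g .$$

Put $a^2=\sum_{l\le p}|\xi_l|^2$, $s^2=p^{-1}\sum_{l\le p}|S_l|^2$, and

$$Q=s^2+|S_{p+1}|^2+\frac1T\sum_{l=p+2}^{n-1}|S_l|^2+|S_n|^2 .$$

We have $2\operatorname{Re}\bar S_l\xi_l=|\xi_l|^2+|S_l|^2-|S_{l-1}|^2$. With $d_{n+1}=0$, twice the real part of the first term of $u^HAu$ is therefore

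$$\sum_ld_l|\xi_l|^2+\sum_l(d_l-d_{l+1})|S_l|^2\ge3a^2+3|\xi_{p+1}|^2+Q .$$

Since $d_l\le4$ and $\|\tilde g\|\le\frac14$, twice the moduli of the second and third terms are at most

$$2a(|S_{p+1}|+|S_n|)\le\tfrac52a^2+\tfrac45(|S_{p+1}|^2+|S_n|^2)$$

and

$$\tfrac85|\xi_{p+1}|s\le\tfrac45(|\xi_{p+1}|^2+s^2),$$

respectively. Hence $\operatorname{Re}u^HAu\ge Q/10$. From (4.2) we also get

$$\|u\|^2\le2ps^2+2p|S_{p+1}|^2+\tfrac18|S_n|^2+\gamma^2\sum_{l\ge p+2}|S_l|^2\le2pQ .$$

So $\lambda_{\min}(H_A)\ge1/(20p)$ for every choice of $g$.

*The norm.* Let $\|u\|=1$. By (4.2), $(S_{p+2},\dots,S_n)$ has norm at most $1/\gamma$. The vector $y=\sum_{l\le p+1}S_lc_l$ is the part of $u-S_nz$ in the first $p+1$ coordinates, so $\|y\|\le5/(4\gamma)$. Entry $p+1$ of $c_{p+1}$ is at least $15/16$. Hence

$$|S_{p+1}|\le\tfrac{16}{15}\|y\|,\qquad \|(S_1,\dots,S_p)\|\le\|y\|+\tfrac14|S_{p+1}|\le\tfrac{19}{15}\|y\|.$$

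Together these bounds give $\|S\|\le5/(2\gamma)$, and so $\|\xi\|\le5/\gamma$. In the sum for $Au$, term $l$ has norm at most $4|\xi_l|/\gamma$, and the terms with $l\neq p+1$ are mutually orthogonal. Thus $\|Au\|\le4\sqrt2\,\|\xi\|/\gamma\le30/\gamma^2$. We conclude that $\kappa(A)\le600p/\gamma^2=600T/\varepsilon^2$.

*The run.* Suppose $r_j=\rho_j$ and $c_{j+1}\perp\mathcal C_j$. Then $w_j=Ar_j$ is a multiple of $c_{j+1}$. Since $\rho_{j+1}=\rho_j-c_{j+1}$ is orthogonal to $c_{j+1}$, we get $r_{j+1}=\rho_{j+1}$. As long as this continues, $\mathcal C_j\subseteq\operatorname{span}\{e_1,\dots,e_j\}$, so the condition $c_{j+1}\perp\mathcal C_j$ is automatic for $j\ne p$.

The data $b,A\rho_0,\dots,A\rho_{p-1}$ do not depend on $g$. Hence neither does the subspace $\mathcal C_p$ chosen by the rule. Its dimension is less than $p$, so we can choose $g\perp\mathcal C_p$. Then $c_{p+1}\perp\mathcal C_p$, and $r_j=\rho_j$ for all $j\le n$. In particular,

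$$\|r_n\|=\|z\|=\tfrac14\ge\|b\|/(7\sqrt p).$$

*GMRES.* By (2.1) and (4.1), $AK^j(A,b)=\operatorname{span}\{e_1,\dots,e_j\}$. So $\hat r_j=\rho_j$ for $j\le p$, and $\hat r_j=\rho_j-z$ for $j>p$. This gives $\|\hat r_{p+1}\|=\gamma\sqrt T\le\varepsilon\|b\|$. Finally, $P_jA\hat r_j$ is zero for $j<p$, a multiple of $g$ for $j=p$, and $-P_jAz$ for $p<j<n$. Lemma 2.2 applies with $\mathcal C_j=\operatorname{span}\{P_jg,P_jAz\}$. $\square$

In this example every orthogonalization coefficient of the rule vanishes for $n$ iterations, so its iterates are those of GMRES(1). For GCROT, the matrix $\widehat Z$ that governs the truncation in [4, section 3] is zero in every cycle completed during these iterations. The kept space appears irrelevant, although two well-chosen vectors would give full GMRES.

The linear dependence on $\kappa(A)$ cannot be improved. This follows from an energy estimate of the kind used for Runge–Kutta methods [12].

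LEMMA 4.3. *For definite $A$, a cycle of GMRES(2) multiplies $\|r\|^2$ by at most $1-1/(5\kappa(A))$.*

*Proof.* Scale so that $\|A\|=\|r\|=1$. Put $\eta=r^HH_Ar\ge1/\kappa(A)$ and $a=\|Ar\|$. Since $A^H=2H_A-A$ and $\|H_Ar\|^2\le\eta$, we have $\operatorname{Re}r^HA^2r\le2a\sqrt\eta-a^2$. Also $\|A^2r\|\le a$ and $\operatorname{Re}(Ar)^HA^2r\ge0$. Therefore

$$\big\|r-\tfrac14Ar+\tfrac1{16}A^2r\big\|^2\le1-\tfrac12\eta+\tfrac14a\sqrt\eta-\tfrac{15}{256}a^2\le1-\tfrac7{30}\eta .\qquad\square$$

COROLLARY 4.4. *Let $k\ge1$, $0<\varepsilon<1/(7\sqrt{k+1})$, and $\kappa\ge600(k+1)/\varepsilon^2$. Consider the definite systems, of any order, with $\kappa(A)\le\kappa$ and $\|\hat r_{k+2}\|\le\varepsilon\|b\|$. To reach $\|r_j\|\le\varepsilon\|b\|$, every causal rule with memory $k$ needs more than $\varepsilon^2\kappa/600$ iterations on one of them. GMRES(2), which is a causal rule with memory $1$, needs at most $2\lceil10\kappa\ln(1/\varepsilon)\rceil$ iterations on all of them.*

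*Proof.* Apply Theorem 4.2 with $T=\lfloor\varepsilon^2\kappa/600\rfloor$, and Lemma 4.3. $\square$

## 5. Conclusions.

We have determined how many vectors a truncated GCR or GCRO method needs to follow full GMRES on complex definite matrices with $\operatorname{rank}(A-A^H)=k$. With $k+1$ vectors it can follow GMRES exactly. With $k$ vectors, no choice of subspaces gives a delay and a residual factor that are bounded independently of the system. For deterministic rules that use only the past, with fixed memory and a fixed small tolerance, the best worst-case iteration count is of order $\kappa(A)$. This holds even on systems for which GMRES needs at most $k+2$ iterations.

These are worst-case statements, and they do not conflict with the good performance reported in [4]. They show that a bound comparing truncated methods with full GMRES must involve the conditioning or some other structure of the matrix. We have not estimated the condition numbers in Theorem 2.4. It remains to find how the delay of the best run depends on $\kappa(A)$, and whether the factor $\varepsilon^2$ in Corollary 4.4 can be improved.
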